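\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csf}{C_{\mathrm{sf}}}
\newcommand{\lsf}{l^*_{\mathrm{sf}}}
\newcommand{\dsf}{\delta^*_{\mathrm{sf}}}
\newcommand{\cL}{\breve{\Lambda}}

\begin{document}
\title{Resolution Limits for the Noisy 20 Questions Problem\\ When Only the Stopping Time Is Adaptive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 20 questions problem with measurement-dependent noise when all queries are drawn in advance, possibly at random, and the responses determine only the stopping time and the estimate. The adaptive procedure of Zhou and Hero (2021) has this form. For every finite-output channel that is Lipschitz in the query size and has positive non-adaptive capacity, we find the optimal resolution decay rate of such procedures at every excess-resolution probability in $(0,1)$. The rate is determined by a scheduling problem, which we solve by a recursion with an explicit error bound. In contrast to channel coding, stopping can increase the rate even as the error probability vanishes. In that limit the gain is at most a factor of two, and two cannot be replaced by a smaller constant. For a binary symmetric channel whose crossover probability lies in $(0,1/2]$ and is monotone in the query size with slope bounded away from zero, the gain is strict and the second-order loss is exactly of order $\sqrt{l\log l}$, where $l$ is the average number of queries. Thus the logarithmic remainder of stop-feedback coding is lost at the optimal rate.
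\end{abstract}

\section{Introduction}
In the noisy 20 questions problem, a player locates a target by asking whether it lies in chosen sets and observing noisy answers. The noise is measurement-dependent if its law varies with the size of the set~\cite{ksj}. Let $I(p,q)$ be the mutual information between a $\mathrm{Bern}(p)$ answer and the response to a query of size $q$. A query of size $q$ that ignores earlier responses contains a uniformly distributed target with probability $q$, which leads to the non-adaptive capacity $C_f=\max_q I(q,q)$. For noise that grows with the query size, Kaspi, Shayevitz and Javidi~\cite{ksj} showed that maximizing $I(q,q)$ gives the best rate for a fixed number of non-adaptive queries and vanishing error. Finite-length versions were studied in~\cite{zhna}. Queries that depend on earlier responses attain larger rates~\cite{ksj,cj16,cj21,lrj}; see~\cite{sz} for a recent two-stage procedure.

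A procedure can adapt its queries, its stopping time, or both~\cite{nj,cj21}. Zhou and Hero~\cite{zh} proposed a procedure, built on the stop-feedback codes of~\cite{ppv11}, that attains the rate $C_f/(1-\varepsilon)$ at excess-resolution probability $\varepsilon$. They compared it with sorted posterior matching (PM)~\cite{cj16}. Their procedure has a property that sorted PM lacks: none of its queries depends on any response. The whole query sequence can be loaded into a sensor beforehand, and the sensor only has to be told when to stop. This raises the question of how well \emph{any} procedure with this property can do.

Existing results suggest that $C_f/(1-\varepsilon)$ is the answer. Over a discrete memoryless channel of capacity $C$, the optimal logarithmic size of a stop-feedback code of mean length $l$ is $lC/(1-\varepsilon)+O(\log l)$~\cite{ppv11}; see~\cite{yavas} for a recent sharper converse. In the search problem, decision feedback was used in~\cite{ksj} to improve the error exponent at unchanged rates. To our knowledge, no larger rate has been obtained with response-independent queries and a variable stopping time, and no converse is known for this class.

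We show that the answer is different. The regions of the search space compete for room in a query, because each region that is included changes the noise seen by all the others. A region that has been examined long enough can be withdrawn at a \emph{predetermined} time: had it contained the target, the search would almost certainly have ended. It can therefore pay to favor some regions first and others later. For finite-output channels that are Lipschitz in the query size and have $C_f>0$, we prove the following.
\begin{itemize}
\item The optimal rate $\Csf(\varepsilon)$ is determined by a minimum mean completion time (Theorem~\ref{thm:limit}), which a recursion computes to any prescribed accuracy (Theorem~\ref{thm:rec}).
\item We have $C_f/(1-\varepsilon)\le \Csf(\varepsilon)\le 2C_f/(1-\varepsilon)^2$. The lower bound is strict if a maximizer of $I(q,q)$ is not a capacity-achieving input for the channel it induces. The upper bound is approached when the noise grows steeply (Theorem~\ref{thm:gain}).
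\item For a binary symmetric channel (BSC) with monotone crossover probability in $(0,1/2]$ and slope bounded away from zero, the second-order loss is exactly of order $\sqrt{l\log l}$ (Theorem~\ref{thm:bsc}). This covers both channels simulated in~\cite{zh}.
\end{itemize}

\section{Problem Formulation}
\subsection*{Notation}
Logarithms are natural, $[K]=\{1,\ldots,K\}$ and $x^+=\max\{x,0\}$. We write $|\calA|$ for Lebesgue measure, $\mathbf 1(\cdot)$ for an indicator, $D(\cdot\|\cdot)$ for relative entropy and $\Phi$ for the standard Gaussian distribution function. Constants $c,c_1,c_2,\ldots$ are positive. They, and the constants in $O(\cdot)$, depend only on the channel, the dimension $d$ and $\varepsilon$, unless stated otherwise.

\subsection{Noisy 20 Questions Problem}
The target $\bS$ has an unknown density on $[0,1]^d$. The $n$-th query is a measurable set $\calA_n\subseteq[0,1]^d$, and its true answer is $X_n=\mathbf 1(\bS\in\calA_n)$. The player sees a response $Y_n$ in a finite alphabet $\calY$.

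\subsection{The Measurement-Dependent Channel}
Given the target, the queries and the earlier responses, $Y_n$ has law $W_{|\calA_n|}(\cdot|X_n)$. In the notation of~\cite{zh}, $W_q=P_{Y|X}^{f(q)}$. Let $I(p,q)$ be the mutual information of $W_q$ under the input $\mathrm{Bern}(p)$. Throughout, we assume that for some $\kappa<\infty$ and all $x,q,q'$,
\begin{align}
\|W_q(\cdot|x)-W_{q'}(\cdot|x)\|_{\mathrm{TV}}\le\kappa|q-q'|,\qquad C_f:=\max_{q\in[0,1]}I(q,q)>0. \label{eq:ass}
\end{align}
No monotonicity is assumed, and zero transition probabilities are allowed. We fix a maximizer $q^*\in(0,1)$ of $I(q,q)$. The function $I$ is continuous, concave in $p$, and at most $\log 2$.

\subsection{Stop-Feedback Query Procedures}
\begin{definition}
An $(l,d,\delta,\varepsilon)$-stop-feedback query procedure consists of
\begin{itemize}
\item a random seed $U$, independent of the target and of the channel noise,
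\item queries $\calA_1,\calA_2,\ldots$ that are measurable functions of $U$ alone,
\item a stopping time $\tau\ge0$ of the filtration $\sigma(U,Y^n)$, and an estimate $\hat\bS$ that is a function of $(U,Y^\tau)$,
\end{itemize}
such that $\E[\tau]\le l$ and $\Pr\{\|\hat\bS-\bS\|_\infty>\delta\}\le\varepsilon$ for every density of $\bS$.
\end{definition}
Algorithms 1 and 2 of~\cite{zh} are procedures of this kind. Let $\lsf(d,\delta,\varepsilon)$ be the infimum of the feasible $l$, and $\dsf(l,d,\varepsilon)$ the infimum of the feasible $\delta$. We measure the resolution by
\begin{align}
L:=d\log\frac1{2\delta},
\end{align}
and call the limit of $L/l$ the rate. The resolution decay rate is the rate divided by $d$.

\section{Main Results}
All proofs are given in the appendices.

\subsection{Preliminaries}
Let $Q_{p,q}=pW_q(\cdot|1)+(1-p)W_q(\cdot|0)$. The information density is $\imath_{p,q}(x;y)=\log\big(W_q(y|x)/Q_{p,q}(y)\big)$, with the value $-\infty$ if $Q_{p,q}(y)=0$. For $a\in[0,1]$, put
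\begin{align}
C(a):=\max_{p,p_0\in[0,1]}I\big(p,\,ap+(1-a)p_0\big).\label{eq:Ca}
\end{align}
This function is continuous and nonincreasing, with $C(1)=C_f$ and $C(0)=C^*:=\max_{p,q}I(p,q)$.

\begin{definition}
A \emph{schedule} consists of finitely many classes, with masses $m_i$ summing to one, and step functions $p_i:[0,\infty)\to[0,1]$ with finitely many steps. Its query size, accumulated informations and completion times are
\begin{align}
q(t)=\sum_i m_ip_i(t),\qquad J_i(t)=\int_0^tI(p_i(v),q(v))\,\mathrm dv,\qquad T_i=\inf\{t:J_i(t)\ge1\}.
\end{align}
Some classes are declared \emph{kept} and the others \emph{discarded}. The \emph{cost} is $\sum_{i\ \mathrm{kept}}m_iT_i$. Let $\Lambda(a)$ be the infimum of the cost when the kept classes have total mass $a$. Let $\cL$ be the largest convex function below $\Lambda$ on $[0,1]$.
\end{definition}
A class represents a region of the cube, $p_i(t)$ is the fraction of that region included in the query, and one unit of time represents $L$ queries. The procedure of~\cite{zh} corresponds to $p_i(t)\equiv q^*$.

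To evaluate $\Lambda(a)$, fix $a\in(0,1]$ and an integer $K\ge1$. For $\bp=(p_0,\ldots,p_K)\in[0,1]^{K+1}$, let $q(\bp)=(1-a)p_0+\frac aK\sum_{i\in[K]}p_i$. For $j\in[K]$ and nonnegative weights, let
\begin{align}
H_j(w_1,\ldots,w_j):=\max_{\bp}\sum_{i\in[j]}w_i\,I(p_i,q(\bp)).\label{eq:H}
\end{align}
Define $\lambda_1,\ldots,\lambda_K$ successively by
\begin{align}
\lambda_i:=\max\big\{x\ge0:\ H_j(\lambda_1,\ldots,\lambda_{i-1},x,\ldots,x)\le j\ \text{ for all } i\le j\le K\big\},\label{eq:rec}
\end{align}
and set $\Lambda_K(a):=\frac aK\sum_{i\in[K]}\lambda_i$.

\subsection{Main Results and Discussions}
Our first result solves the scheduling problem.
\begin{theorem}\label{thm:rec}
For $a\in(0,1]$, the minimum cost of a schedule with $K$ kept classes of mass $a/K$ is $\Lambda_K(a)$. It is attained by a schedule with at most $K$ constant phases, in which every kept class finishes at the end of a phase. Moreover,
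\begin{align}
\Lambda(a)\le\Lambda_K(a)\le(1+1/K)^2\Lambda(a).\label{eq:disc}
\end{align}
\end{theorem}
The closest scheduling results concern parallel jobs that share a fixed resource under a concave speedup function~\cite{hesrpt,smartfill}. In particular, time-independent weights appear in the consistent derivative ratio rule of~\cite{smartfill}. Here the total resource $q$ is itself a decision variable, and it changes the speedup function in a way that need not be concave. The recursion \eqref{eq:rec} handles this by the progressive filling method familiar from max-min fairness~\cite{bg}.

Algorithm~\ref{alg} turns the optimal schedule into a query procedure. Its random queries and threshold test follow~\cite{zh,ppv11}.

\begin{algorithm}[t]
\caption{Scheduled stop-feedback query procedure}\label{alg}
\begin{algorithmic}
\REQUIRE A resolution $\delta$ and a kept mass $a\in(0,1]$
\ENSURE An estimate of the target
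\STATE Set $K=\lceil\sqrt L\rceil$, $\eta=(20/C_f)\sqrt{(\log L)/L}$ and $\zeta=\min\{q^*,1-q^*\}$. Take the schedule of Theorem~\ref{thm:rec}.
\STATE Cut $[0,1]^d$ into $M=\lceil1/(2\delta)\rceil^d$ equal cubic cells. Label the cells independently, using label $0$ with probability $1-a$ and each label $i\in[K]$ with probability $a/K$.
\STATE A \emph{$\bp$-query} includes each cell of label $i$ with probability $p_i$, independently over cells and queries.
\STATE \emph{Preamble:} pose $\lceil c\log L\rceil$ queries with $p_0=q^*-a\zeta$ and $p_1=\cdots=p_K=q^*+(1-a)\zeta$. Test whether the target's cell has label $0$ (Appendix~\ref{app:ach}). If the test says so, stop with an arbitrary estimate.
\FOR{each phase of the schedule, with vector $\bp$ and duration $t>0$}
\STATE Pose $\lceil Lt\rceil$ $\bp$-queries and then $\lceil\eta Lt\rceil$ $(q^*,\ldots,q^*)$-queries.
\STATE Score each cell whose class $i$ finishes at the end of this phase. The score is the sum of $\imath_{p_i,q(\bp)}(x;y)$ over all queries since the preamble, where $\bp$ is that query's vector, $x$ indicates whether it included the cell, and $y$ is its response.
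\STATE If some score is at least $\log(ML)$, stop and output the center of such a cell.
\ENDFOR
\STATE Stop with an arbitrary estimate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:ass}, and fix $d\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently small $\delta$,
\begin{align}
-c_1\sqrt L\ \le\ \lsf(d,\delta,\varepsilon)-L\cL(1-\varepsilon)\ \le\ c_2\sqrt{L\log L}.\label{eq:main}
\end{align}
Consequently, with $\Csf(\varepsilon):=1/\cL(1-\varepsilon)$,
\begin{align}
-\log\dsf(l,d,\varepsilon)=\frac{l\,\Csf(\varepsilon)}{d}+O\big(\sqrt{l\log l}\big).\label{eq:res}
\end{align}
\end{theorem}
The achievability bound holds for each target location, and the converse holds already for a uniform target. The next theorem compares $\Csf(\varepsilon)$ with the rate $C_f/(1-\varepsilon)$ of~\cite[Theorem 2]{zh}.

\begin{theorem}\label{thm:gain}
Assume \eqref{eq:ass} and let $\varepsilon\in(0,1)$.
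\begin{enumerate}
\item[(i)] We have $\Csf(0^+)=1/\Lambda(1)$ and
\begin{align}
\frac{C_f}{1-\varepsilon}\le\frac{\Csf(0^+)}{1-\varepsilon}\le\Csf(\varepsilon)\le\min\Big\{\frac{2C_f}{(1-\varepsilon)^2},\frac{C^*}{1-\varepsilon}\Big\}.\label{eq:sand}
\end{align}
\item[(ii)] If $\mathrm{Bern}(q^*)$ is not capacity-achieving for $W_{q^*}$, then $\Csf(0^+)>C_f$.
\item[(iii)] Fix $\alpha_0\in(0,1/2)$. For the BSC with crossover probability $\min\{\alpha_0+\kappa q,1/2\}$, the ratio $\Csf(\varepsilon)/C_f$ tends to $2/(1-\varepsilon)^2$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

Three remarks are in order. First, for measurement-independent noise $C^*=C_f$, and \eqref{eq:sand} returns the rate of~\cite{ppv11}. The factor two is the familiar ratio of mean completion times when many equal jobs share a server and when they are served one at a time.

Second, the error allowance can be spent in two ways. One can cancel the entire search at random, as in~\cite{zh,ppv11}, and the convex envelope accounts for this. One can also discard part of the cube, which frees that part for controlling the query size. The second way is analogous to sacrificing messages under a power constraint averaged over the codebook~\cite{polthesis}. The preamble ensures that little time is spent when the target lies in the discarded part.

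Third, the gain needs the seed, which spreads the waiting time evenly over target locations. Under the worst-case criterion, a procedure without a seed has rate at most $C_f/(1-\varepsilon)$; see the end of Appendix~\ref{app:con}.

\subsection{Comparisons over a Measurement-Dependent BSC}
Let $W_q$ be the BSC with crossover probability $\alpha(q)$, which is $\nu f(q)$ in the notation of~\cite{zh}.
\begin{theorem}\label{thm:bsc}
Let $\alpha:[0,1]\to(0,1/2]$ be Lipschitz, with $|\alpha(q)-\alpha(q')|\ge c_0|q-q'|$ for some $c_0>0$ and all $q,q'$. Fix $d\ge1$ and $\varepsilon\in(0,1)$. Then
\begin{align}
\frac{C_f}{1-\varepsilon}<\Csf(\varepsilon)<\frac{C^*}{1-\varepsilon},\label{eq:strict}
\end{align}
and for all sufficiently small $\delta$,
\begin{align}
c_3\sqrt{L\log L}\ \le\ \lsf(d,\delta,\varepsilon)-\frac{L}{\Csf(\varepsilon)}\ \le\ c_2\sqrt{L\log L}.\label{eq:second}
\end{align}
Equivalently, the remainder in \eqref{eq:res} is negative and exactly of order $\sqrt{l\log l}$.
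\end{theorem}
For increasing $\alpha$ and $d=1$, the quantity $C^*/(1-\varepsilon)$ is the rate of sorted PM with termination~\cite{zh}. In that case \eqref{eq:strict} places the best stop-feedback rate strictly between the rates of the two terminated procedures compared in~\cite{zh}.

The loss in \eqref{eq:second} has a simple cause. The time at which a region is withdrawn is chosen before the noise is seen, so it must include a margin against unfavorable noise. The regions that are still waiting pay for this margin. Square-root losses with stop feedback are known for common-message broadcast channels~\cite{tydp}, and a $\sqrt{l\log l}$ term appears in achievability bounds with few decoding times~\cite{yke}. Here there is a single decoder, and it may stop at any time.

\subsection{Numerical Illustration}
We evaluate two simple schedules, which give lower bounds on $\Csf$. Rates are in nats per query.

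For $\alpha(q)=0.05+0.15q$, which is simulated in~\cite{zh}, we have $C_f\approx0.335$. At $\varepsilon=1/2$, the rate of~\cite{zh} is about $0.670$. One kept class of mass $1/2$, with $p=0.44$ and $p_0=0$, gives $2I(0.44,0.22)\approx0.804$. Sorted PM with termination gives about $0.989$.

For $\alpha(q)=\min\{0.1+4q,1/2\}$, we have $C_f\approx0.0205$. Four classes of mass $1/4$, served one after another with $p=0.12$, give $\Csf(0^+)\ge\frac25I(0.12,0.03)\approx0.0291$. Stopping alone therefore gains more than $40\%$ here, with vanishing error.

\section{Conclusion}
Under \eqref{eq:ass}, we determined the optimal resolution decay rate when only the stopping time adapts to the responses, together with the largest possible gain over the non-adaptive capacity. For the monotone BSCs of Theorem~\ref{thm:bsc}, we also determined the order of the second-order term. We have not identified its coefficient. For other channels, its order remains open within the range allowed by \eqref{eq:main}.

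\appendices
\section{Schedules and Proof of Theorem~\ref{thm:rec}}
\subsection{Basic properties}
We use three operations on schedules.

\emph{Splitting} a class into parts with the same function $p_i$ changes neither $q$ nor any completion time.

\emph{Merging} classes replaces their functions by the mass-weighted mean, and leaves $q$ unchanged. By concavity, the information of the merged class is at least the weighted mean of its members' informations. It therefore finishes no later than its slowest member. By the same concavity, any set $\mathcal I$ of classes of total mass $u$ satisfies
\begin{align}
\sum_{i\in\mathcal I}m_iI(p_i(t),q(t))\le uC(u).\label{eq:through}
\end{align}

\emph{Dilution} raises the kept mass from $a>0$ to $a'\in(a,1]$. Put $\rho=a/a'$, and merge the discarded classes into one class with function $p_0$. Give kept class $i$ the mass $m_i/\rho$ and the function $\rho p_i(\rho t)+(1-\rho)p_0(\rho t)$. Give the discarded class the mass $1-a'$ and the function $p_0(\rho t)$. The new query size is $q(\rho t)$. By concavity, the new information of kept class $i$ at time $t$ is at least $J_i(\rho t)$. The cost thus grows by a factor of at most $\rho^{-2}$.

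\begin{lemma}\label{lem:basic}
The function $\Lambda$ is continuous on $[0,1]$, and the following hold for $0<a\le a'\le1$.
\begin{enumerate}
\item[(a)] $\Lambda(a)\le\Lambda(a')\le(a'/a)^2\Lambda(a)$.
\item[(b)] $\displaystyle\max\Big\{\frac{a^2}{2C_f},\ \frac a{C^*}\Big(2-\frac{C(a)}{C^*}\Big)\Big\}\le\Lambda(a)\le\frac a{C(a)}$.
\item[(c)] Let $(p,p_0)$ attain \eqref{eq:Ca}, and put $q=ap+(1-a)p_0$. If $\mathrm{Bern}(p)$ is not capacity-achieving for $W_q$, then $\Lambda(a)<a/C(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality in (a) follows by splitting and discarding, and the second by dilution. A constant schedule with one kept class gives the upper bound in (b). Together with $\Lambda(0)=0$, these facts imply continuity.

For the lower bounds, take a schedule of finite cost. Let $u(t)$ be the kept mass that is unfinished at time $t$, so that the cost is $\int_0^\infty u$. By \eqref{eq:through} applied to all classes, the mass finished by time $t$ is at most $C_ft$. Hence $u(t)\ge(a-C_ft)^+$, which gives the first bound. Next, $u(t)=a$ for $t<1/C^*$. Integrating \eqref{eq:through} over time for the unfinished kept classes gives
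\begin{align*}
a\le\int_0^\infty u\,C(u)\,\mathrm dt\le C^*\int_0^\infty u\,\mathrm dt-\frac{a\,(C^*-C(a))}{C^*},
\end{align*}
which is the second bound.

For (c), write $C=C(a)>0$. Then $p\in(0,1)$, and $\beta:=\partial_pI(p,q)\ne0$ by concavity. Fix a small $\xi_0$ with $p\pm\xi_0\in(0,1)$ and $r:=I(p+\xi_0,q)>C$. Use two kept classes of mass $a/2$, and hold the discarded class at $p_0$. First give the kept classes the values $p+\xi$ and $p-\xi$, where $\xi$ is small and $\beta\xi>0$. Their rates are $r_\pm=C\pm\beta\xi+O(\xi^2)$. When the first class finishes, switch to the values $p-\xi_0$ and $p+\xi_0$. The query size is $q$ throughout, and the cost divided by $a$ is
\begin{align*}
\frac1{r_+}+\frac{1-r_-/r_+}{2r}=\frac1C-\frac{\beta\xi}{C}\Big(\frac1C-\frac1r\Big)+O(\xi^2).
\end{align*}
This is less than $1/C$ for small $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}
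\emph{The weights.} Each $H_j$ is continuous, convex, symmetric and nondecreasing in each argument. The set in \eqref{eq:rec} is closed. It is bounded because the value of $H_j$ there is at least $xC_f$. It contains $\lambda_{i-1}$, where $\lambda_0:=0$. Thus the $\lambda_i$ are well defined and nondecreasing, and
\begin{align}
H_j(\lambda_1,\ldots,\lambda_j)\le j\quad\text{for all } j\in[K].\label{eq:feas}
\end{align}

We claim that equality holds if $j=K$ or $\lambda_j<\lambda_{j+1}$. For $j=K$, this follows from the maximality of $\lambda_K$. Suppose that $\lambda_j<\lambda_{j+1}$. For $k>j$, we have $H_k(\lambda_1,\ldots,\lambda_j,\lambda_{j+1},\ldots,\lambda_{j+1})\le k$. By symmetry and convexity, replacing the entries in positions $j,\ldots,k$ by their mean does not increase $H_k$. That mean exceeds $\lambda_j$. So at step $j$ of the recursion, every constraint with index $k>j$ holds for all $x$ slightly above $\lambda_j$. By the maximality of $\lambda_j$, the constraint with index $j$ must be tight.

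\emph{Lower bound.} Take a schedule of finite cost with $K$ kept classes of mass $a/K$. Merge its discarded classes into class $0$, and order the kept classes so that $T_1\ge\cdots\ge T_K$. At time $t$, the unfinished kept classes are $1,\ldots,j(t)$ for some $j(t)$. By \eqref{eq:feas},
\begin{align*}
\sum_i\lambda_i=\int_0^\infty\sum_{i\le j(t)}\lambda_iI(p_i(t),q(t))\,\mathrm dt\le\int_0^\infty j(t)\,\mathrm dt=\sum_iT_i .
\end{align*}

\emph{Attainment.} Divide $[K]$ into maximal blocks of equal weight, with right endpoints $j_1<\cdots<j_B=K$. For each $k\in[B]$, take a maximizer $\bp^{(k)}$ for $H_{j_k}(\lambda_1,\ldots,\lambda_{j_k})=j_k$. Averaging its coordinates within each block preserves $q$ and, by concavity, preserves optimality. So we may assume that the rates $r_i^{(k)}=I(p_i^{(k)},q(\bp^{(k)}))$ are constant on blocks. They are nondecreasing over $i\le j_k$, since otherwise an exchange of two coordinates would increase the objective. Also $r^{(k)}_{j_k}>0$, since the objective is positive.

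Run the phases $k=B,B-1,\ldots,1$ in this order. Phase $k$ uses $\bp^{(k)}$ until $J_{j_k}$ reaches one. By induction, at the start of phase $k$ the values $J_1,\ldots,J_{j_k}$ are nondecreasing, constant on blocks and at most one. Hence the phase has a finite duration $t_k\ge0$, and at its end $J_i=1$ throughout block $k$. Therefore
\begin{align*}
\sum_iT_i\le\sum_kj_kt_k=\sum_kt_k\sum_{i\le j_k}\lambda_ir_i^{(k)}=\sum_i\lambda_i .
\end{align*}
The lower bound forces equality, so each class finishes exactly at the end of its phase. Phases of zero duration can be deleted.

\emph{Approximation.} The first inequality in \eqref{eq:disc} is now clear. For the second, take any schedule with kept mass $a$ and finite cost. By splitting, arrange the kept classes into $K+1$ groups of equal mass, in nonincreasing order of completion time. Discard the first group and merge each of the others. Each merged group finishes no later than every original member of the preceding group, so the cost does not increase. Dilution with $\rho=K/(K+1)$ then yields $K$ kept classes of mass $a/K$, and multiplies the cost by at most $(1+1/K)^2$. \hfill$\square$

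\section{Achievability Proof of Theorem~\ref{thm:limit}}\label{app:ach}
Let $(X,Y)\sim\mathrm{Bern}(p)\times W_q$ and $\imath=\imath_{p,q}(X;Y)$. Then $\E[e^{-\imath}]\le1$, and $\E[e^{\imath}]\le2$ because $e^\imath\le1/P_X(X)$. Hence $\E[e^{|\imath|}]\le3$. The bounds $z^2\le4e^{|z|-2}$ and $z^2e^{|z|/2}\le16e^{|z|-2}$, together with Taylor's formula, give
\begin{align}
\E[\imath^2]\le2,\qquad \E[e^{-\rho\imath}]\le\exp\big(-\rho I(p,q)+4\rho^2\big)\quad\text{for }0\le\rho\le\tfrac12.\label{eq:mom}
\end{align}

We analyze Algorithm~\ref{alg} for an arbitrary fixed target location and large $L$. All estimates are uniform in that location and in $a$. Note that $L\le\log M\le L+d\log2$.

\emph{Deadlines.} The schedule $p_i\equiv q^*$ shows that $\Lambda_K(a)\le a/C_f$. Thus $1\le T_i\le K/C_f$ for $i\in[K]$. Let $N_i$ be the number of queries between the preamble and the test of class $i$. Then
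\begin{align}
N_i\le(1+\eta)LT_i+2K\le3LT_i,\label{eq:dead}
\end{align}
and the algorithm never poses more than $N_{\max}=O(L^{3/2})$ queries.

\emph{An ideal channel.} For a $\bp$-query $\calA$, the count $M|\calA|$ is binomial with parameters $M$ and $q(\bp)$. So $\E\big||\calA|-q(\bp)\big|\le M^{-1/2}$. Consider the ideal model in which each $\bp$-query is answered through $W_{q(\bp)}$. By \eqref{eq:ass}, the true and ideal responses can be coupled to agree except with probability $\kappa N_{\max}M^{-1/2}$. This changes the error probability and $\E[\tau]$ by amounts exponentially small in $L$. We may therefore work in the ideal model. There, the responses depend on the seed only through the inclusions of the target's cell.

\emph{The preamble.} Its vectors lie in $[0,1]^{K+1}$ and have $q(\bp)=q^*$. Since $C_f>0$, some $y_0$ has $W_{q^*}(y_0|1)\ne W_{q^*}(y_0|0)$. Given the target's label, the responses are i.i.d. The probabilities of $y_0$ under label $0$ and under any other label differ by $\zeta|W_{q^*}(y_0|1)-W_{q^*}(y_0|0)|$. The test compares the frequency of $y_0$ with the midpoint of these two probabilities. By Hoeffding's inequality, it errs with probability at most $L^{-2}$ if $c$ is large enough.

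\emph{Wrong cells.} Condition on the labels and the responses. The inclusions of a wrong cell are still independent Bernoulli variables with the prescribed parameters, so the exponential of its score has mean at most one. Each cell is tested at most once. By Markov's inequality and a union bound, some wrong cell passes with probability at most $1/L$.

\emph{The target's cell.} Suppose that its label is $i\in[K]$. Its score is a sum of $N_i$ independent information densities, with total mean at least $L+\eta C_fLT_i$. For large $L$, we have $\log(ML)\le L+\eta C_fL/2$. Apply the Chernoff bound with $\rho=\eta C_f/48$, using \eqref{eq:mom} and \eqref{eq:dead}. The cell fails its test with probability at most
\begin{align*}
\exp\Big(-LT_i\big(\tfrac12\rho\eta C_f-12\rho^2\big)\Big)=\exp\Big(-\frac{LT_i(\eta C_f)^2}{192}\Big)\le L^{-2}.
\end{align*}

The excess-resolution probability is therefore at most $1-a+2/L$. By \eqref{eq:dead} and \eqref{eq:disc},
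\begin{align*}
\E[\tau]\le O(\log L)+\frac aK\sum_{i\in[K]}N_i+2L^{-2}N_{\max}\le L\Lambda(a)+O\big(\sqrt{L\log L}\big).
\end{align*}
For $a=0$, stopping immediately satisfies the same two bounds.

Since $\Lambda$ is continuous, there is a random variable $A$ with at most two values such that $\E[A]=1-\varepsilon+2/L$ and $\E[\Lambda(A)]=\cL(1-\varepsilon+2/L)$. Let the seed choose $a=A$. The excess-resolution probability is then at most $\varepsilon$. The convex function $\cL$ is Lipschitz near $1-\varepsilon$, which proves the upper bound in \eqref{eq:main}. \hfill$\square$

\section{Converse Proof of Theorem~\ref{thm:limit}}\label{app:con}
Let $\gamma$ be a subgradient of $\cL$ at $1-\varepsilon$. Since $\cL(0)=0$, Lemma~\ref{lem:basic}(b) gives
\begin{align}
\gamma\ge\frac{\cL(1-\varepsilon)}{1-\varepsilon}\ge\frac1{C^*}.\label{eq:gam}
\end{align}
Put $\Psi=\cL(1-\varepsilon)+\gamma\varepsilon$. The subgradient inequality gives $\Lambda(a)+\gamma(1-a)\ge\Psi$ for all $a$. By keeping the classes with $T_i\le\gamma$, we see that every schedule satisfies
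\begin{align}
G:=\sum_im_i\min\{T_i,\gamma\}\ge\Psi.\label{eq:G}
\end{align}

Take an $(l,d,\delta,\varepsilon)$-stop-feedback procedure and a uniform target. Let $n_0=\lceil\gamma L\rceil$. Define $R=\min\{\tau,n_0\}$ if $\tau<\infty$ and $\|\hat\bS-\bS\|_\infty\le\delta$, and $R=n_0$ otherwise. Then
\begin{align}
\E[R]\le l+n_0\varepsilon.\label{eq:R}
\end{align}
We bound $\E[R\,|\,U]$ from below, uniformly in the seed. From now on the seed is fixed, so the queries are deterministic. Write $P_\bs$ for the law of the responses when the target is $\bs$, and $\calE_{\bs,n}\subseteq\calY^n$ for the event $\{\tau\le n,\ \|\hat\bS-\bs\|_\infty\le\delta\}$.

\subsection{The information needed by a region}
For $\calB\subseteq[0,1]^d$ of positive measure, put $p_k=|\calA_k\cap\calB|/|\calB|$ and $J(\calB,n)=\sum_{k\le n}I(p_k,|\calA_k|)$. The next lemma applies the standard hypothesis-testing converse (cf.~\cite{ppv10}) with an output law adapted to $\calB$.

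\begin{lemma}\label{lem:weak}
There is a constant $c_4$, depending only on $\gamma$, such that the following holds for all large $L$ and all $x\in(0,1)$. If $|\calB|\ge L^{-3}$, $n\le\gamma L$, and $P_\bs(\calE_{\bs,n})\ge x$ for all $\bs\in\calB$, then
\begin{align*}
J(\calB,n)\ge L_x:=L-c_4\sqrt{L/x}.
\end{align*}
\end{lemma}
\begin{proof}
Let $Q=\prod_{k\le n}Q_{p_k,|\calA_k|}$ and $Z_\bs=\log(P_\bs(Y^n)/Q(Y^n))$. After removing a null subset of $\calB$, the mean $D_\bs\ge0$ and the variance $V_\bs$ of $Z_\bs$ under $P_\bs$ are finite. The average of $D_\bs$ over $\calB$ is $J=J(\calB,n)$. By independence and \eqref{eq:mom}, the average of $V_\bs$ is at most $2n$. For every $\theta$,
\begin{align}
P_\bs(\calE_{\bs,n})\le P_\bs\{Z_\bs>\theta\}+e^\theta Q(\calE_{\bs,n}).\label{eq:ht}
\end{align}

For each $y^n$, the targets $\bs$ with $y^n\in\calE_{\bs,n}$ lie in a cube of side $2\delta$. Hence $\int Q(\calE_{\bs,n})\,\mathrm d\bs\le e^{-L}$. Let $\xi_\bs\ge0$ be any function whose average over $\calB$ is at most $\xi$. By Markov's inequality, $\xi_\bs\le\xi+1$ on a subset of $\calB$ of measure at least $|\calB|/(\xi+1)$. So some $\bs\in\calB$ satisfies
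\begin{align}
\xi_\bs\le\xi+1\quad\text{and}\quad Q(\calE_{\bs,n})\le(\xi+1)L^3e^{-L}.\label{eq:sel}
\end{align}

Take $\xi_\bs=D_\bs+\sqrt{2V_\bs/x}$ and $\xi=J+2\sqrt{n/x}$. Chebyshev's inequality gives $P_\bs\{Z_\bs>\xi+1\}\le x/2$. Then \eqref{eq:ht} with $\theta=\xi+1$ yields
\begin{align*}
L\le\xi+1+\log(\xi+1)+3\log L+\log(2/x).
\end{align*}
Either $\xi\ge L$, or $\log(\xi+1)\le\log(L+1)$. In both cases $\xi\ge L-O(\sqrt{L/x})$, and the claim follows.
\end{proof}

\subsection{From a procedure to a schedule}
For $x\in(0,1)$, define
\begin{align*}
n_\bs(x)=\min\{n\ge0:P_\bs\{R\le n\}\ge x\},\qquad \bar n(x)=\int_{[0,1]^d} n_\bs(x)\,\mathrm d\bs .
\end{align*}
The function $\bar n$ is nondecreasing, and $\E[R\,|\,U]=\int_0^1\bar n(x)\,\mathrm dx$.

Fix $x$ with $L_x>0$, and put $x'=1-L^{-1/4}$. Partition the cube according to the pair $(n_\bs(x),n_\bs(x'))$. The second coordinate is needed only in Appendix~\ref{app:bsc}. Let $\calB_i$ be the parts of positive measure, and let $n_i(x)$ and $n_i(x')$ be the two values on $\calB_i$. Define a schedule by
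\begin{align}
m_i=|\calB_i|,\qquad p_i(t)=\frac{|\calA_k\cap\calB_i|}{|\calB_i|}\quad\text{for }\frac{k-1}{L_x}\le t<\frac k{L_x},\ \ k\in[n_0],\label{eq:ind}
\end{align}
and $p_i(t)=0$ afterwards. Its query sizes are the $|\calA_k|$, so $L_xJ_i(n/L_x)=J(\calB_i,n)$ for $n\le n_0$.

Call a class \emph{heavy} if $m_i\ge L^{-3}$. There are at most $(n_0+1)^2$ classes, so the classes that are not heavy have total mass $O(1/L)$. Every heavy class satisfies
\begin{align}
n_i(x)\ge L_x\min\{T_i,\gamma\}.\label{eq:heavy}
\end{align}
This is immediate if $n_i(x)=n_0$. If $n:=n_i(x)<n_0$, then $\{R\le n\}=\calE_{\bs,n}$ for the target $\bs$. Lemma~\ref{lem:weak} then gives $J_i(n/L_x)\ge1$, which proves \eqref{eq:heavy}. Summing over the heavy classes gives
\begin{align}
\bar n(x)\ge L_xG-O(1).\label{eq:nG}
\end{align}
By \eqref{eq:G}, it follows that
\begin{align}
\bar n(x)\ge L\Psi-O\big(\sqrt{L/x}\big).\label{eq:nx}
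\end{align}
The last bound holds trivially when $L_x\le0$. Since $x^{-1/2}$ is integrable on $(0,1)$, we obtain $\E[R\,|\,U]\ge L\Psi-O(\sqrt L)$. Averaging over the seed and using \eqref{eq:R} proves the lower bound in \eqref{eq:main}. Finally, \eqref{eq:res} follows by inverting \eqref{eq:main}, because $\lsf$ is monotone in $\delta$. \hfill$\square$

\emph{Procedures without a seed.} The two constraints then hold for almost every $\bs$, so $P_\bs(\calE_{\bs,n})\ge1-\varepsilon-l/n$. Suppose that $l=O(L)$, fix $x\in(0,1-\varepsilon)$, and take $n=\lceil l/(1-\varepsilon-x)\rceil$. The proof of Lemma~\ref{lem:weak} works with any constant in place of $\gamma$. Applied to a set $\calB$ of full measure, it gives $nC_f\ge L-O(\sqrt{L/x})$. Letting $L\to\infty$ and then $x\to0$ bounds the rate by $C_f/(1-\varepsilon)$.

\section{Proof of Theorem~\ref{thm:gain}}
Lemma~\ref{lem:basic}(a) and convexity give $a^2\Lambda(1)\le\cL(a)\le a\Lambda(1)$. Hence $\Csf(0^+)=1/\Lambda(1)$. By Lemma~\ref{lem:basic}(b), $\Lambda(1)\le1/C_f$, and the convex functions $a^2/(2C_f)$ and $a/C^*$ lie below $\Lambda$. This proves (i). Part (ii) is Lemma~\ref{lem:basic}(c) with $a=1$.

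For (iii), let $\alpha\in[\alpha_0,1/2]$ be the crossover probability at size $q$, and let $D_q=D(W_q(\cdot|1)\|W_q(\cdot|0))$. Then $I(p,q)=pD_q-D(Q_{p,q}\|W_q(\cdot|0))$. The last divergence is at most the $\chi^2$-divergence $p^2(1-2\alpha)^2/(\alpha(1-\alpha))$. Pinsker's inequality gives $D_q\ge2(1-2\alpha)^2$. Therefore
\begin{align}
pD_q(1-p/\alpha_0)\le I(p,q)\le pD_q.\label{eq:lin}
\end{align}
Put $a=1-\varepsilon$, $K=\lceil\sqrt\kappa\rceil$ and $p=Kq^*/a$. Since $q^*\le1/(2\kappa)$, we have $p\to0$ as $\kappa\to\infty$. Serve $K$ kept classes of mass $a/K$ one at a time, with value $p$ on the class being served and $0$ elsewhere. The query size is $q^*$. By \eqref{eq:lin}, the class being served has rate $r\ge(K/a)C_f(1-p/\alpha_0)$. Thus
\begin{align*}
\cL(a)\le\Lambda(a)\le\frac aK\sum_{i\in[K]}\frac ir\le\frac{a^2}{2C_f}\cdot\frac{1+1/K}{1-p/\alpha_0}.
\end{align*}
Together with (i), this proves (iii). \hfill$\square$

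\section{Proof of Theorem~\ref{thm:bsc}}\label{app:bsc}
The function $\alpha$ is continuous and injective, hence strictly monotone. Complementing all queries and flipping all responses replaces $\alpha(q)$ by $\alpha(1-q)$, and leaves $\lsf$, $\Lambda$ and $C(\cdot)$ unchanged. So we assume that $\alpha$ is increasing. Put $\alpha_0=\alpha(0)$ and $b=\log(1/\alpha_0)$, and note that $2c_0<1$.

For $q'<q$, the channel $W_q$ is a mixture of $W_{q'}$ and the BSC with crossover probability $1/2$. The weight of $W_{q'}$ is $(1-2\alpha(q))/(1-2\alpha(q'))$. Convexity of mutual information in the channel, and \eqref{eq:lin}, give
\begin{align}
I(p,q)\le\big(1-2c_0(q-q')\big)I(p,q'),\qquad I(p,q)\le bp.\label{eq:sdpi}
\end{align}

\subsection{The strict inequalities}
Let $a>0$. No maximizer in \eqref{eq:Ca} has $p=1/2$. Indeed, lowering $p$ from $1/2$ by $\xi$ loses $O(\xi^2)$ at fixed query size, while by \eqref{eq:sdpi} the smaller query size gains a factor of at least $(1-2c_0a\xi)^{-1}$. A BSC of positive capacity has $\mathrm{Bern}(1/2)$ as its only capacity-achieving input. So Lemma~\ref{lem:basic}(c) gives
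\begin{align}
\Lambda(a)<a/C(a)\quad\text{for all }a\in(0,1].\label{eq:alla}
\end{align}
The case $a=1$ and \eqref{eq:sand} prove the first inequality in \eqref{eq:strict}.

The value $C^*$ is attained only at $(p,q)=(1/2,0)$, so $C(a)<C^*$ for $a>0$. By Lemma~\ref{lem:basic}(b), $\Lambda(a)>a/C^*$ for $a>0$. Writing $\cL(1-\varepsilon)$ as a mixture of two values of $\Lambda$ proves the second inequality in \eqref{eq:strict}. By \eqref{eq:gam}, it also shows that $\gamma>1/C^*$.

\subsection{Three lemmas}
We keep the notation of Appendix~\ref{app:con}. The first lemma says that a nearly optimal schedule has both early and late classes.

\begin{lemma}\label{lem:spread}
There is $\sigma>0$ such that every schedule with $G\le\Psi+\sigma$ has a time $t_0\le\gamma$ with
\begin{align*}
\sum_{i:\,T_i\le t_0-\sigma}m_i\ge\sigma\qquad\text{and}\qquad\sum_{i:\,t_0\le T_i\le\gamma}m_i\ge\sigma .
\end{align*}
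\end{lemma}
\begin{proof}
Let $F(a)=a/C(a)+\gamma(1-a)$. By \eqref{eq:alla}, $F(a)>\Psi$ for $a>0$. Since $\gamma>1/C^*$, we have $F(0)>F(a)$ for small $a>0$, so $F(0)>\Psi$ as well. By continuity, $\min F>\Psi$. Choose $\sigma>0$ with $(2\gamma+2)\sigma<\min F-\Psi$.

The classes with $T_i\le\gamma$ have mass at least $\sigma$, since otherwise $G\ge F(0)-\gamma\sigma>\Psi+\sigma$. Let $t_1\le\gamma$ be the first time by which mass at least $\sigma$ has finished, and let $t_0=t_1+\sigma$. The first inequality then holds.

Suppose that the second fails. Let $a$ be the mass of the classes with $T_i<t_0$. By \eqref{eq:through}, $t_0\ge1/C(a)$. Of these classes, mass less than $\sigma$ finishes strictly before $t_1$. Of the others, mass less than $\sigma$ finishes by time $\gamma$. Hence
\begin{align*}
G\ge(a-\sigma)t_1+(1-a-\sigma)\gamma\ge F(a)-(2\gamma+1)\sigma>\Psi+\sigma,
\end{align*}
a contradiction. So the second inequality holds, and it implies $t_0\le\gamma$.
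\end{proof}

The second lemma says that information given to a finished class delays the later classes.

\begin{lemma}\label{lem:waste}
For every schedule and every $t_0\ge0$,
\begin{align*}
G\ge\Psi+\frac{2c_0}{b}\Big(\sum_{i:\,t_0\le T_i\le\gamma}m_i\Big)\sum_im_i\big(J_i(t_0)-1\big)^+ .
\end{align*}
\end{lemma}
\begin{proof}
Let $\Delta(t)=\sum_im_ip_i(t)\mathbf 1(t\ge T_i)$. The second bound in \eqref{eq:sdpi} gives
\begin{align*}
b\int_0^{t_0}\Delta(t)\,\mathrm dt\ge\sum_im_i(J_i(t_0)-1)^+.
\end{align*}
The map $\phi(t)=\int_0^t(1-2c_0\Delta(v))\,\mathrm dv$ is an increasing bijection of $[0,\infty)$. Define a new schedule by $\tilde p_i(\phi(t))=p_i(t)\mathbf 1(t<T_i)$. Its query size at time $\phi(t)$ is $q(t)-\Delta(t)$. For $t\le T_i$, the first bound in \eqref{eq:sdpi} gives
\begin{align*}
\tilde J_i(\phi(t))=\int_0^tI(p_i,q-\Delta)(1-2c_0\Delta)\,\mathrm dv\ge J_i(t).
\end{align*}
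Hence $\tilde T_i\le\phi(T_i)\le T_i$. Each class with $t_0\le T_i\le\gamma$ finishes earlier by at least $2c_0\int_0^{t_0}\Delta$. Applying \eqref{eq:G} to the new schedule completes the proof.
\end{proof}

The third lemma says that a reliable decision needs surplus information.

\begin{lemma}\label{lem:strong}
For all large $L$, if $|\calB|\ge L^{-3}$, $n\le\gamma L$, and $P_\bs(\calE_{\bs,n})\ge1-L^{-1/4}$ for all $\bs\in\calB$, then
\begin{align*}
J(\calB,n)\ge L+\tfrac12\sqrt{\alpha_0L\log L}.
\end{align*}
\end{lemma}
\begin{proof}
Use the notation from the proof of Lemma~\ref{lem:weak}. Choose $\bs$ by \eqref{eq:sel}, with $\xi_\bs=D_\bs$ and $\xi=J\le\gamma L$. For $\theta=L-6\log L$, the bound \eqref{eq:ht} gives
\begin{align}
P_\bs\{Z_\bs\le\theta\}\le2L^{-1/4}.\label{eq:tail}
\end{align}
The $n$ summands of $Z_\bs$ are independent and bounded by $b$ in absolute value. So $V_\bs=O(L)$, and \eqref{eq:tail} with Chebyshev's inequality gives $D_\bs\ge L/2$.

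Each summand is the log-likelihood ratio of two Bernoulli laws. Let $z$ be the difference of their log-odds. The variance of the summand is $\alpha(1-\alpha)z^2\ge\alpha_0z^2/2$, where $\alpha$ is the crossover probability of that query. Its mean is a relative entropy, and is at most $z^2/8$ because $v\mapsto\log(1+e^v)$ has second derivative at most $1/4$. It follows that $V_\bs\ge4\alpha_0D_\bs\ge2\alpha_0L$.

By the Berry--Esseen theorem for independent summands, the distribution function of $(Z_\bs-D_\bs)/\sqrt{V_\bs}$ differs from $\Phi$ by $O(b/\sqrt{V_\bs})=O(L^{-1/2})$. Since $\Phi(-\frac12\sqrt{\log L})=L^{-1/8+o(1)}$, the bound \eqref{eq:tail} forces $\theta\le D_\bs-\frac12\sqrt{V_\bs\log L}$. Thus
\begin{align*}
J+1\ge D_\bs\ge L-6\log L+\tfrac12\sqrt{2\alpha_0L\log L},
\end{align*}
which implies the claim.
\end{proof}

\subsection{Proof of \eqref{eq:second}}
The upper bound is part of Theorem~\ref{thm:limit}. For the lower bound, fix the seed and take the schedule \eqref{eq:ind} with $x=1/2$. Then $L_x=L-O(\sqrt L)$. We show that at least one of
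\begin{align}
\bar n(1/2)\ge L\Psi+c_5\sqrt{L\log L},\qquad\qquad \bar n(x')\ge L\Psi+c_5L\label{eq:alt}
\end{align}
holds for large $L$, with $c_5$ independent of the procedure and the seed.

If $G>\Psi+\sigma$, the first alternative follows from \eqref{eq:nG}. Otherwise, take $t_0$ from Lemma~\ref{lem:spread}. Call a class \emph{early} if it is heavy and $T_i\le t_0-\sigma$. For large $L$, the early classes have mass at least $2\sigma/3$. So one of two cases occurs.

\emph{Case 1: the early classes with $n_i(x')\ge L_xt_0$ have mass at least $\sigma/3$.} These classes satisfy $n_i(x')\ge L_x(T_i+\sigma)$. Every other heavy class satisfies $n_i(x')\ge n_i(x)\ge L_x\min\{T_i,\gamma\}$ by \eqref{eq:heavy}. Hence
\begin{align*}
\bar n(x')\ge L_x(G+\sigma^2/3)-O(1),
\end{align*}
and \eqref{eq:G} gives the second alternative.

\emph{Case 2: the early classes with $n_i(x')<L_xt_0$ have mass at least $\sigma/3$.} For each of them, $n_i(x')<\gamma L\le n_0$. Lemma~\ref{lem:strong} applies with $n=n_i(x')$ and gives
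\begin{align*}
L_x\big(J_i(t_0)-1\big)\ge J(\calB_i,n_i(x'))-L_x\ge\tfrac12\sqrt{\alpha_0L\log L}.
\end{align*}
By Lemmas~\ref{lem:spread} and~\ref{lem:waste},
\begin{align*}
L_xG\ge L_x\Psi+\frac{c_0\sigma^2}{3b}\sqrt{\alpha_0L\log L}.
\end{align*}
Then \eqref{eq:nG} gives the first alternative.

It remains to integrate the nondecreasing function $\bar n$ over $(0,1)$. Use \eqref{eq:alt} on $[1/2,1)$ or on $[x',1)$, according to which alternative holds, and use \eqref{eq:nx} elsewhere. This gives
\begin{align*}
\E[R\,|\,U]\ge L\Psi-O(\sqrt L)+c_5\min\Big\{\tfrac12\sqrt{L\log L},\ L^{3/4}\Big\}.
\end{align*}
Averaging over the seed and applying \eqref{eq:R} proves the lower bound in \eqref{eq:second}. \hfill$\square$

\end{document}
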